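\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf 1}

\title{A Sharp Low-Delay Threshold for Parallel Glauber Dynamics With Fixed Fugacities on Bipartite Graphs and on Graphs of Large Maximum Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When Glauber dynamics with suitably tuned fugacities is used to schedule a wireless network, it can serve any
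arrival rates in the interior of the capacity region, but the queues may be very long. On interference graphs of
maximum degree $\Delta$, short queues were known to be possible within the fraction $1/\Delta$ of the capacity
region. We show that the exact worst-case threshold for fixed fugacities is $2/\Delta$. This holds for arbitrary
graphs when $\Delta$ exceeds an absolute constant, and for bipartite graphs when $\Delta\geq3$. Within any smaller
fraction, and with update probabilities bounded away from zero, there are fugacities under which the parallel
dynamics on $n$ vertices mixes in $O(\log n)$ time slots and every mean steady-state queue length is bounded
independently of $n$. For any larger fraction and any $\Delta\geq3$, there are bipartite graphs and arrival rates
for which every fugacity vector gives an average queue length of $\Omega(n)$, and every fugacity vector that meets
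the arrival rates gives a mixing time of $\Omega(n)$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $\Delta$, and let $\N_v$ be the neighborhood
of $v$. We write $\Omega$ for the family of independent sets of $G$ and identify each $\sigma\in\Omega$ with its
indicator vector. Positive \emph{fugacities} $(\lambda_v)_{v\in V}$ define the \emph{hard-core distribution}
\begin{equation} \label{eq:product}
\pi(\sigma)=\frac1Z\prod_{v\in\sigma}\lambda_v, \qquad Z=\sum_{\sigma\in\Omega}\prod_{v\in\sigma}\lambda_v .
\end{equation}

In a wireless network, the vertices are links, the edges record interference, and $\Omega$ is the set of admissible
schedules. The convex hull $\Lambda$ of $\Omega$ is the \emph{capacity region}. Carrier-sense multiple access
(CSMA) algorithms produce their schedules by running a Glauber dynamics for $\pi$, so that link $v$ has
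\emph{service rate} $s_v=\pi(\sigma_v=1)$. Every point in the interior of $\Lambda$ is obtained from some
fugacities \cite{JW}. Whether the queues are short depends on how quickly the schedule changes.

For this reason Leconte, Ni and Srikant \cite{LNS} studied the mixing time of Glauber dynamics with parallel updates
and heterogeneous fugacities. They obtained an $O(\log n)$ bound on bounded-degree graphs when, for example, each
$\lambda_v$ is bounded away from and below $1/(|\N_v|-1)$. Jiang, Leconte, Ni, Srikant and Walrand \cite{JLNSW}
turned this into a statement about traffic: if the arrival rates lie in $\rho\Lambda$ with $\rho<1/\Delta$, then
suitable fixed fugacities give mean queue lengths of $O(\log n)$. Subramanian and Alanyali \cite{SA} found a part of
the capacity region in which the queues are bounded uniformly in $n$. In the other direction, Bouman, Borst and van
Leeuwaarden \cite{BBL} proved lower bounds on the delay of CSMA in heavy traffic, and Shah, Tse and Tsitsiklis
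\cite{STT} proved that low-delay scheduling on general graphs is computationally hard.

As a condition on a common upper bound for the fugacities, fast mixing is now well understood. It holds below the
uniqueness threshold
$$\lambda_c=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}$$
of the $\Delta$-regular tree \cite{Weitz,ALO,CLV,BCCPSV}, and it can fail when all the fugacities have the same
value above $\lambda_c$ \cite{MWW}. These results do not identify the traffic that can be carried with low delay. A
network prescribes the service rates, and the fugacities depend on them through the whole graph. The estimate of the
fugacities in \cite{JLNSW} is a union bound over $\N_v$, which says nothing once $\sum_{w\in\N_v}s_w\geq1$, and on a
star this can happen as soon as $\rho>1/\Delta$. Slow mixing at equal fugacities is not conclusive either, because
a designer may choose unequal fugacities and may serve some links faster than necessary. This leaves two
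questions:\\
(1) \emph{For which fractions of the capacity region can the fugacities always be chosen so that mixing is fast and
the queues do not grow with $n$?}\\
(2) \emph{Beyond these fractions, does every choice of the fugacities fail?}

We show that the answer changes exactly at $\rho=2/\Delta$. For $\rho<2/\Delta$, and update probabilities bounded
away from zero, there are fixed fugacities with mixing time $O(\log n)$ and mean queue lengths $O(1)$
(Theorem~\ref{thm:below}). We prove this for all graphs when $\Delta$ is at least an absolute constant $\Delta_0$,
and for bipartite graphs when $\Delta\geq3$. For $\rho>2/\Delta$ and $\Delta\geq3$, there are bipartite graphs and
arrival rates for which all fixed fugacities and all update distributions lead to an average queue length of
$\Omega(n)$ (Theorem~\ref{thm:above}).

On bipartite graphs the positive result follows from a correlation inequality. The main difficulty lies with odd
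cycles, which invalidate that inequality. We handle them through the capacity constraint itself. A point of
$\Lambda$ is the mean of a random independent set $S$. The edges with no endpoint in $S$ are the only obstacles to
$(S,V\setminus S)$ being a bipartition, and they also represent unused capacity. We show that, after averaging over
two steps of a walk, this unused capacity more than pays for the failure of the correlation inequality. For the
negative result, we show that service rates above $1/\Delta$ make the disagreements between two independent
schedules percolate, whatever the fugacities are.

Section~\ref{sec:model} describes the dynamics and the queues. Section~\ref{sec:prelim} collects the tools for
bounding the mixing time. Sections~\ref{sec:below} and \ref{sec:above} treat the two sides of the threshold, and
Section~\ref{sec:conclusion} concludes. The estimate of the fugacities on general graphs is proved in the Appendix.

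\section{Scheduling With Parallel Glauber Dynamics} \label{sec:model}

We use the dynamics of \cite{NTS,LNS}. It is specified by the fugacities and by an \emph{update distribution}
$(q_{\mathbf m})_{\mathbf m\in\Omega}$.

\medskip
\noindent\hrulefill\\
\textbf{Parallel Glauber Dynamics (From $\sigma(t-1)$ to $\sigma(t)$)}

\noindent\hrulefill
\begin{itemize}
\item[1.] Draw an independent set $\mathbf m$ from the update distribution.
\item[2.] Each $v\in\mathbf m$ with no neighbor in $\sigma(t-1)$ independently takes the state $1$ with probability
$\lambda_v/(1+\lambda_v)$, and the state $0$ otherwise.
\item[3.] The remaining vertices do not change.
\end{itemize}
\noindent\hrulefill
\medskip

We always assume that $q_{\min}=\min_v\sum_{\mathbf m\ni v}q_{\mathbf m}$ is positive. For instance, suppose that
each vertex volunteers with probability $1/(\Delta+1)$ and joins $\mathbf m$ if no neighbor volunteers. Then
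$q_{\min}\geq1/(e(\Delta+1))$.

Step 2 resamples $\sigma$ on $\mathbf m$ from $\pi$, conditionally on the other vertices. The transition matrix $P$
is therefore reversible with respect to $\pi$, and its eigenvalues are nonnegative. It is also irreducible.

\begin{definition}
The \emph{mixing time} $T_{mix}(\epsilon)$ is the least $t$ such that $P^t(\sigma,\cdot)$ is within total variation
distance $\epsilon$ of $\pi$ for every $\sigma\in\Omega$.
\end{definition}

The arrivals $a_v(1),a_v(2),\ldots$ at link $v$ are independent Bernoulli variables with mean $\nu_v$, and the
arrivals are independent of the schedules. The queues evolve as
$Q_v(t)=\max\{Q_v(t-1)+a_v(t)-\sigma_v(t),0\}$. If $Q_v(0)=0$, then
\begin{equation} \label{eq:lindley}
Q_v(t)=\max_{0\leq k\leq t}\ \sum_{i=t-k+1}^{t}\big(a_v(i)-\sigma_v(i)\big).
\end{equation}
If in addition $\sigma(0)$ has distribution $\pi$, this formula shows that $\E Q_v(t)$ is nondecreasing in $t$.

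\begin{definition}
The \emph{mean steady-state queue length} is $\bar Q_v=\lim_{t\to\infty}\E Q_v(t)\in[0,\infty]$, where $Q_v(0)=0$
and $\sigma(0)$ has distribution $\pi$.
\end{definition}

The distributions (\ref{eq:product}) form a minimal exponential family. Hence the map $\lambda\mapsto s$ is a
homeomorphism from $(0,\infty)^V$ onto the interior of $\Lambda$ \cite{WJ}. Since $\Lambda$ is closed under
decreasing coordinates within $[0,1]^V$, its interior contains every strictly positive vector in $\rho\Lambda$ for
$\rho<1$.

We call a set of vertices \emph{vacant} if it is disjoint from $\sigma$. Whatever the states of the other vertices
are, $v$ is vacant with probability at least $1/(1+\lambda_v)$. Let $\pi_v$ be $\pi$ conditioned on $\sigma_v=0$,
and let $z_v=\pi_v(\N_v\mbox{ is vacant})$. From (\ref{eq:product}),
\begin{equation} \label{eq:fugacity}
\lambda_v=\frac{s_v}{(1-s_v)z_v}, \qquad
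s_{w|v}:=\pi_v(\sigma_w=1)=\frac{s_w}{1-s_v}\quad(w\in\N_v).
\end{equation}

\section{Mixing Time From Bounded Influences} \label{sec:prelim}

For an induced subgraph $H$ of $G$, let $\pi_H$ and $Z_H$ be the hard-core distribution and partition function on
$H$, with the same fugacities. The \emph{total influence} of $v\in H$ is
$$I_H(v)=\sum_{y\in H}\big|\pi_H(\sigma_y=1\mid\sigma_v=1)-\pi_H(\sigma_y=1\mid\sigma_v=0)\big|.$$
For $f\geq0$, let $\Ent f=\pi(f\ln f)-\pi(f)\ln\pi(f)$. Let $\Ent_{\mathbf m}f$ be the same quantity for the
conditional distribution given the states outside $\mathbf m$.

Blanca et al.\ \cite{BCCPSV} proved that a totally connected, marginally bounded and spectrally independent spin
system on a bounded-degree graph satisfies general block factorization of entropy. For the hard-core model, fixing
the states of some vertices amounts to passing to an induced subgraph. Total connectivity is automatic, two-sided
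bounds on the fugacities give marginal boundedness, and bounds on $I_H(v)$ give spectral independence. Their result
thus takes the following form.

\begin{theorem}[\cite{BCCPSV}] \label{thm:factor}
Suppose that $0<a\leq\lambda_v\leq a'$ for all $v$, and that $I_H(v)\leq K$ for all induced subgraphs $H$ and all
$v\in H$. There is $C_1=C_1(\Delta,a,a',K)\geq1$ such that, for every update distribution and every $f\geq0$,
$$q_{\min}\Ent f\leq C_1\sum_{\mathbf m}q_{\mathbf m}\,\pi(\Ent_{\mathbf m}f).$$
\end{theorem}

By convexity and the chain rule, this gives $\Ent(Pf)\leq(1-q_{\min}/C_1)\Ent f$. We have
$\ln(1/\min_\sigma\pi(\sigma))=O(n)$, so Pinsker's inequality bounds the mixing time. Expanding the factorization
around $f=1$ bounds the spectral gap $\gamma$ of $P$. For $\epsilon\leq1/4$ the outcome is
\begin{equation} \label{eq:mixgap}
T_{mix}(\epsilon)\leq\frac{C_2}{q_{\min}}\ln\frac n\epsilon, \qquad \gamma\geq\frac{q_{\min}}{C_1},
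\end{equation}
where $C_2$ also depends only on $\Delta,a,a',K$.

The next lemma bounds the influences. It allows some fugacities to exceed $\lambda_c$, provided that others nearby
make up for them. The proof combines Weitz's recursion \cite{Weitz} with the potential and the Cauchy--Schwarz
argument of \cite{LLY,SSSY}. From now on $\Delta\geq3$ and $d=\Delta-1$.

\begin{lemma} \label{lem:weights}
Suppose that there are $\kappa\in(0,1)$ and weights $h(u,v)\in[1/2,2]$, one for each ordered pair of adjacent
vertices, such that for every such pair
\begin{equation} \label{eq:weights}
\Big(\frac{\lambda_v}{\lambda_c}\Big)^{1-1/d}\ \frac1d\sum_{w\in\N_v\setminus\{u\}}h(v,w)\leq\kappa^2h(u,v).
\end{equation}
Then $I_H(v)\leq1+2\Delta/(1-\kappa)$ for all induced subgraphs $H$ and all $v\in H$.
\end{lemma}

\begin{proof}
Let $w_1,\ldots,w_k$ be the neighbors of $v$ in $H$, and let $H_i=H-\{v,w_1,\ldots,w_{i-1}\}$. Put
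$p=\pi_H(\sigma_v=1)$, $R=p/(1-p)$ and $p_i=\pi_{H_i}(\sigma_{w_i}=1)$. Then $R=\lambda_v\prod_i(1-p_i)$. Since
$I_H(v)=\sum_y|\partial\ln R/\partial\ln\lambda_y|$, differentiation gives
\begin{equation} \label{eq:recursion}
I_H(v)\leq1+\sum_ip_iI_{H_i}(w_i).
\end{equation}

Suppose that $k\leq d$, and let $\bar p=\frac1d\sum_ip_i$. The inequality of arithmetic and geometric means gives
$R\leq\lambda_v(1-\bar p)^d$ and $1+R\geq(dR)^{1/d}(d/(d-1))^{1-1/d}$. Therefore
$$p\leq\frac1d\big((d-1)R\big)^{1-1/d}\leq\frac1d\big((d-1)\lambda_v\big)^{1-1/d}(1-\bar p)^{d-1}.$$
We have $d\bar p(1-\bar p)^{d-1}\leq(1-1/d)^{d-1}$ and $(d-1)\lambda_c=(1-1/d)^{-d}$, so
\begin{equation} \label{eq:contraction}
p\sum_ip_i\leq\frac1d\Big(\frac{\lambda_v}{\lambda_c}\Big)^{1-1/d}.
\end{equation}

Let $K_0=\sqrt2/(1-\kappa)$. We claim that $\sqrt p\,I_H(v)\leq K_0\sqrt{h(u,v)}$ whenever $v$ has a neighbor $u$
outside $H$. We use induction on $|H|$, noting that $v\notin H_i$. By (\ref{eq:recursion}), Cauchy--Schwarz,
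(\ref{eq:contraction}) and (\ref{eq:weights}),
$$\sqrt p\,I_H(v)\leq1+K_0\Big(p\sum_ip_i\Big)^{1/2}\Big(\sum_ih(v,w_i)\Big)^{1/2}
\leq1+K_0\kappa\sqrt{h(u,v)}\leq K_0\sqrt{h(u,v)}.$$
For arbitrary $H$ and $v$, the claim bounds each term of the sum in (\ref{eq:recursion}) by $\sqrt2K_0$.
\end{proof}

\section{Mixing Time and Delay Below the Fraction $2/\Delta$} \label{sec:below}

Suppose that $0<\rho<2/\Delta$ and that the service rates are $s=\rho x$ with $x\in\Lambda$. Define the \emph{slack}
of an edge and of a vertex by
$$\delta_{vw}=1-x_v-x_w\geq0, \qquad \delta_v=\sum_{w\in\N_v}\delta_{vw}.$$
We will compare the fugacities with
$$\lambda_*=\frac{(1-1/\Delta)^{\Delta-1}}{\Delta(1-\rho)^\Delta}.$$
This is an increasing function of $\rho$ which equals $\lambda_c$ at $\rho=2/\Delta$. Hence $\lambda_*<\lambda_c$.

If the neighbors of $v$ were independent under $\pi_v$, then by (\ref{eq:fugacity}) the fugacity of $v$ would be
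$$\lambda_v^B=\frac{s_v}{1-s_v}\prod_{w\in\N_v}\frac1{1-s_{w|v}}.$$
This is the Bethe approximation, which was applied to CSMA in \cite{YSY}.

\begin{lemma} \label{lem:bethe}
On every graph, $\lambda_v^B\leq\lambda_*e^{-\rho\delta_v}$. If $G$ is bipartite, then $\lambda_v\leq\lambda_v^B$.
\end{lemma}

\begin{proof}
We have $1-s_v-s_w=1-\rho+\rho\delta_{vw}\geq(1-\rho)e^{\rho\delta_{vw}}$, because the logarithm has slope at least
$1$ on $(0,1]$. Since $s_v\leq\rho$ and $|\N_v|\leq\Delta$,
$$\lambda_v^B\leq\frac{s_v}{1-s_v}\Big(\frac{1-s_v}{1-\rho}\Big)^\Delta e^{-\rho\delta_v}.$$
The function $t(1-t)^{\Delta-1}$ on $[0,1]$ is largest at $t=1/\Delta$, which proves the first statement.

On a bipartite graph, order the configurations by inclusion on one side and by reverse inclusion on the other. They
form a distributive lattice on which the hard-core weights are log-modular, so the FKG inequality \cite{FKG} applies.
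In particular, vacancies on one side are positively correlated. Applying this to $G-v$ gives
$z_v\geq\prod_{w\in\N_v}(1-s_{w|v})$.
\end{proof}

Odd cycles can make the neighbors of $v$ negatively correlated, so the last step is not available on general graphs.
The following lemma replaces it. It says that any excess of $\lambda_v$ over $\lambda_*$ is covered by savings within
distance two. For $f:V\to\mathbb R$, write
$$(Mf)_v=\frac1\Delta\sum_{w\in\N_v}f_w.$$

\begin{lemma} \label{lem:main}
There are absolute constants $\Delta_1$ and $C_0$ with the following property. Let $\Delta\geq\Delta_1$, let
$2/\Delta-1/\Delta^2\leq\rho<2/\Delta$, and let $G$ be any graph of maximum degree at most $\Delta$. If
$s\in\rho\Lambda$, then $\lambda_v\leq2.8/\Delta$ for all $v$, and there is a function
$\beta:V\to[0,C_0\Delta^{-1/2}]$ such that
\begin{equation} \label{eq:main}
\ln\frac{\lambda_v}{\lambda_*}\leq-0.99\,\beta_v+0.01\,(M\beta)_v+0.69\,(M^2\beta)_v \qquad\mbox{for all }v\in V.
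\end{equation}
\end{lemma}

The proof is in the Appendix. What matters about the coefficients is that $0.01+0.69<0.99$. We can now state the
first half of the threshold.

\begin{theorem} \label{thm:below}
There is an absolute constant $\Delta_0$ such that the following holds. Let $\Delta\geq3$ and $0<\rho<2/\Delta$. Let
$G$ have maximum degree at most $\Delta$, and suppose that $\Delta\geq\Delta_0$ or that $G$ is bipartite. For every
$\nu\in\rho\Lambda$ there are fugacities with $s_v>\nu_v$ for all $v$ such that, for every update distribution and
every $\epsilon\leq1/4$,
$$T_{mix}(\epsilon)\leq\frac C{q_{\min}}\ln\frac n\epsilon \qquad\mbox{and}\qquad
\max_{v\in V}\bar Q_v\leq\frac C{q_{\min}^2}.$$
The constant $C$ depends only on $\Delta$ and $\rho$.
\end{theorem}

\begin{proof}
Fix $\rho'\in(\rho,2/\Delta)$ with $\rho'\geq2/\Delta-1/\Delta^2$, and let $\eta=(\rho'-\rho)/(\Delta+1)$. A proper
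coloring with $\Delta+1$ colors shows that the constant vector $1/(\Delta+1)$ is in $\Lambda$. Hence the vector
$s_v=\nu_v+\eta$ is in $\rho'\Lambda$. As in \cite{JLNSW}, we take the fugacities that have these service rates. By
(\ref{eq:fugacity}), they are at least $\eta$. We apply Lemmas~\ref{lem:bethe} and \ref{lem:main} with $\rho'$ in
place of $\rho$, and verify (\ref{eq:weights}) with $\kappa^2=(\lambda_*/\lambda_c)^{1-1/d}<1$.

If $G$ is bipartite, then $\lambda_v\leq\lambda_*$ and we take $h=1$. Otherwise take $\beta$ from
Lemma~\ref{lem:main} and put
$$f=0.9\,\beta+0.8\,M\beta, \qquad h(u,v)=1-f_v+\frac{2f_u}d.$$
The functions $\beta$, $M\beta$ and $M^2\beta$ lie between $0$ and $C_0\Delta^{-1/2}$. So if $\Delta_0$ is large
enough, then $h\in[1/2,2]$, and (\ref{eq:main}) together with $e^t\leq1+t+t^2$ for $|t|\leq1$ gives
$$\Big(\frac{\lambda_v}{\lambda_*}\Big)^{1-1/d}\leq\alpha_v:=1-0.97\,\beta_v+0.02\,(M\beta)_v+0.7\,(M^2\beta)_v,$$
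with $\alpha_v\in[0.99,1.01]$. Since $|\N_v\setminus\{u\}|\leq d$, we also have
$$\frac1d\sum_{w\in\N_v\setminus\{u\}}h(v,w)\leq1+\frac{2f_v+f_u}d-(Mf)_v.$$
Consequently, for $d\geq202$,
\begin{align*}
\frac{\alpha_v}d\sum_{w\in\N_v\setminus\{u\}}h(v,w)-h(u,v)
&\leq\alpha_v-1+1.01f_v-0.99\,(Mf)_v\\
&=-0.061\,\beta_v-0.063\,(M\beta)_v-0.092\,(M^2\beta)_v\ \leq\ 0.
\end{align*}
This is (\ref{eq:weights}). In both cases $\eta\leq\lambda_v\leq4$, so Lemma~\ref{lem:weights} and
Theorem~\ref{thm:factor} give (\ref{eq:mixgap}) with constants depending only on $\Delta$ and $\rho$.

It remains to bound the queues. In $k$ consecutive slots, the number of arrivals at $v$ is at least
$k(\nu_v+\eta/2)$ with probability at most $e^{-k\eta^2/2}$. By Hoeffding's inequality for stationary reversible
chains \cite{LP}, the number of slots in which $v$ is scheduled is at most $k(s_v-\eta/2)$ with probability at most
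$e^{-\gamma k\eta^2/4}$. If neither event occurs, the sum of $k$ terms in (\ref{eq:lindley}) is negative. Therefore
$$\bar Q_v\leq\sum_{k\geq1}k\big(e^{-k\eta^2/2}+e^{-\gamma k\eta^2/4}\big)=O(\gamma^{-2}\eta^{-4}),$$
and $\gamma\geq q_{\min}/C_1$ completes the proof.
\end{proof}

\begin{example}
Let $G$ be a bipartite graph of maximum degree $3$ with no isolated vertices. Its capacity region consists of the
nonnegative vectors with $x_u+x_v\leq1$ on every edge. Theorem~\ref{thm:below} gives queue lengths bounded
independently of $n$ whenever $\nu_u+\nu_v\leq\rho<2/3$ on every edge and $q_{\min}$ is bounded away from zero. The
result of \cite{JLNSW} requires $\rho<1/3$ and gives queue lengths $O(\log n)$.
\end{example}

\section{Mixing Time and Delay Above the Fraction $2/\Delta$} \label{sec:above}

On a bipartite graph the constant vector $1/2$ belongs to $\Lambda$. Thus, if $\rho>2/\Delta$, then $\rho\Lambda$
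contains a constant vector with entries in $(1/\Delta,1/2)$. The following theorem shows that such traffic can defeat
all fugacities, including those chosen with full knowledge of the graph.

\begin{theorem} \label{thm:above}
Let $\Delta\geq3$ and $1/\Delta<\nu<1/2$. There is $c=c(\Delta,\nu)>0$ such that, for every sufficiently large even
$n$, some bipartite graph with $n$ vertices and maximum degree at most $\Delta$ has the following properties for all
fugacities and all update distributions.
\begin{itemize}
\item[(a)] If every link has arrival rate $\nu$, then $\frac1n\sum_v\bar Q_v\geq cn$.
\item[(b)] If $s_v\geq\nu$ for all $v$, then $T_{mix}(1/4)\geq cn$.
\end{itemize}
\end{theorem}

We need two lemmas. The first is a standard property of random graphs.

\begin{lemma} \label{lem:graph}
For every $\eta\in(0,1)$ there is $c_1>0$ such that, for all large even $n$, some bipartite graph with $n$ vertices
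and maximum degree at most $\Delta$ satisfies the following:
(i) its girth is at least $1/\eta$;
(ii) at most $\eta n$ vertices have degree less than $\Delta$;
(iii) every set $U$ with $|U|\leq c_1n$ spans at most $(1+\eta)|U|$ edges.
\end{lemma}

\begin{proof}
Take the union of $\Delta$ independent uniform perfect matchings between two sets of size $n/2$. Given $U$ of size
$k\leq n/4$, expose one at a time the at most $\Delta k$ edges at its vertices on the first side. Each ends in $U$
with conditional probability at most $4k/n$. So (iii) fails with probability at most
$$\sum_{1\leq k\leq c_1n}\Big(\frac{en}k\Big)^k2^{\Delta k}\Big(\frac{4k}n\Big)^{(1+\eta)k}
\leq\sum_{1\leq k\leq c_1n}\Big(16e\,2^\Delta(k/n)^\eta\Big)^k,$$
which tends to $0$ if $c_1$ is small. The expected number of cycles shorter than $1/\eta$ and of double edges is
bounded as $n\to\infty$. Delete one edge from each of them.
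\end{proof}

Let $V_1$ and $V_2$ be the sides of such a graph. Put $\tilde\sigma_v=\sigma_v$ on $V_1$ and
$\tilde\sigma_v=1-\sigma_v$ on $V_2$, and let $X=\sum_v\tilde\sigma_v\in[0,n]$. A \emph{pinning} is an event of
positive probability that prescribes the states of some vertices. The second lemma says that if $X$ is concentrated,
then many links are poorly served. Its proof uses the exchange of disagreement components, as in van den Berg and
Steif \cite{BS}.

\begin{lemma} \label{lem:starve}
Let $1/\Delta<\xi<1/2$. There are $\eta,\varepsilon,c_0\in(0,1)$, depending only on $\Delta$ and $\xi$, with the
following property. Let $G$ be given by Lemma~\ref{lem:graph} for this $\eta$, and let $\mu$ be any hard-core
distribution on $G$ conditioned on a pinning. If $\Var_\mu X\leq\varepsilon n^2$, then at least $c_0n$ vertices
satisfy $\mu(\sigma_v=1)<\xi$.
\end{lemma}

\begin{proof}
Write $p_v=\mu(\sigma_v=1)$. Let $\sigma$ and $\sigma'$ be independent samples from $\mu$. A \emph{component} will
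mean a connected component of the subgraph induced by $\sigma\triangle\sigma'$. Exchanging $\sigma$ and $\sigma'$ on
a component preserves the probability of the pair and the set $\sigma\triangle\sigma'$. Since $G$ is bipartite, a
component $C$ contributes $\pm|C|$ to $X(\sigma)-X(\sigma')$. Given $\sigma\triangle\sigma'$, these signs are
independent and uniform. Thus
\begin{equation} \label{eq:components}
\E\sum_C|C|^2=2\Var_\mu X.
\end{equation}

\emph{Step 1: a local count of surplus edges.} For a graph $F$ and a vertex $v$, let $k_j(v)$ be the number of edges
at $v$ that begin a path of length $j$ from $v$ in $F$. It is zero if $v\notin F$. For $r\geq1$ define
$$\psi_v(F)=\tfrac12k_{r+1}(v)\,\one\{k_{r+1}(v)\geq2\}-\one\{k_r(v)\geq2\}.$$
Suppose that $F$ is finite with girth greater than $2r+3$, and let $U=\{v:k_r(v)\geq2\}$. If $k_{r+1}(v)\geq2$, then
$v$ and the $k_{r+1}(v)$ neighbors in question all belong to $U$. Writing $e_F(U)$ for the number of edges of $F$
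inside $U$, we get
\begin{equation} \label{eq:surplus}
\sum_v\psi_v(F)\leq e_F(U)-|U|.
\end{equation}

Consider bond percolation on the $\Delta$-regular tree with parameter $\theta=\xi/(1-\xi)$. It is supercritical,
because $\theta>1/(\Delta-1)$. At the root, $k_j$ is binomial with parameters $\Delta$ and $\omega_j$, where
$\omega_j$ decreases to some $\omega>0$. As $r\to\infty$, the mean of $\psi$ at the root therefore tends to
$\E[(k/2-1)\one\{k\geq2\}]$, with $k$ binomial with parameters $\Delta$ and $\omega$. This is positive since
$\Delta\geq3$. Fix $r$ for which the mean, denoted by $\bar\psi$, is positive. Let $\ell=r+1$, let $T$ be the ball of
radius $\ell$ in the tree, and let $\psi_0=\xi(1-\xi)\bar\psi$.

\emph{Step 2: thinning the disagreements.} We form a random subgraph $F$ of $G$. Keep each
$v\in\sigma\triangle\sigma'$ with $p_v\in[\xi,1-\xi]$ independently with probability $\xi(1-\xi)/(p_v(1-p_v))$, and
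discard all other vertices. Then keep each edge $uv$ between kept vertices independently with probability
$(1-p_u)(1-p_v)/(1-\xi)^2$.

The same construction applies to any distribution $\mu'$ on the independent sets of $T$ whose marginals are all at
least $\xi$, and hence at most $1-\xi$. Let $\Psi(\mu')$ be the resulting mean of $\psi$ at the root. Suppose that
$\mu'$ is a Markov chain on $T$, meaning that the branches at each vertex are independent given the state of that
vertex. The root is kept with probability $2\xi(1-\xi)$. Given a disagreement at $u$, each child $v$ is a
disagreement independently with probability $p_v/(1-p_u)$. After thinning, this probability becomes exactly
$\theta$. Hence $\Psi(\mu')=2\psi_0$.

For $u\in T$ and a connected component $T'$ of $T-u$, let $\Phi_{u,T'}$ act on pairs of configurations on $T$ as
follows: it exchanges them on $T'$ if they agree at $u$, and does nothing otherwise. Define the \emph{defect} of
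$\mu'$ as the largest total variation distance between $\mu'\otimes\mu'$ and its image under one of these maps. If
the defect is zero, then given the state of $u$ the configuration on $T'$ is independent of the rest, for all $u$ and
$T'$. So $\mu'$ is a Markov chain. The defect and $\Psi$ are continuous on the compact set of distributions with all
marginals at least $\xi$. Hence there is $\varepsilon_0=\varepsilon_0(\Delta,\xi)>0$ such that, on this set,
\begin{equation} \label{eq:compact}
\mbox{defect}(\mu')\leq\varepsilon_0\quad\mbox{implies}\quad\Psi(\mu')\geq\psi_0.
\end{equation}

\emph{Step 3: most balls have a small defect.} Assume $1/\eta>2\ell+1$. Call $v$ \emph{regular} if the ball $T_v$ of
radius $\ell$ around it is a copy of $T$. All but at most $|T|\eta n$ vertices are regular. Put
$c_2=c_1/(1+2\ell\Delta)$ and $\varepsilon=\eta c_2/2$. Call a component \emph{large} if it has more than $c_2n$
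vertices, and let $b$ be the number of vertices in large components. By (\ref{eq:components}), $\E b\leq\eta n$.

A component $C$ \emph{splits} a regular vertex $v$ if $C\cap T_v$ has more than one connected piece. The defect of
the marginal of $\mu$ on $T_v$ is at most the probability that $v$ is split. Indeed, given $u$ and $T'$, exchange all
components that meet $T'$ whenever $\sigma_u=\sigma'_u$. This map preserves $\mu\otimes\mu$, and it acts on $T_v$ as
$\Phi_{u,T'}$ unless $v$ is split.

Large components split at most $|T|b$ vertices. Let $C$ be any other component. A \emph{detour} is a path with both
ends in $C$ and with between $1$ and $2\ell$ interior vertices, none of them in $C$. Choose a maximal family of
detours with disjoint interiors, say $k$ of them, and let $C'$ be the union of $C$ and these interiors. Since
$k\leq\Delta|C|$, we have $|C'|\leq(1+2\ell\Delta)|C|\leq c_1n$. The set $C'$ spans at least $|C'|-1+k$ edges, so
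(iii) gives $k\leq1+\eta|C'|$. If $k\geq1$, then $C'$ contains a cycle, and (i) gives $1\leq\eta|C'|$. In all cases
$k\leq2\eta|C'|$.

If $C$ splits $v$, then $T_v$ contains a detour, and by maximality it contains an interior vertex of a chosen detour.
So $C$ splits at most $2\ell k|T|$ vertices. Summing over components, the expected number of split vertices is at
most $K\eta n$, where $K=|T|(1+4\ell(1+2\ell\Delta))$. It follows that at most $K\eta n/\varepsilon_0$ regular
vertices have a ball with defect greater than $\varepsilon_0$.

\emph{Step 4: conclusion.} Every edge of $F$ lies within a component. Applying (iii) to the intersection of $U$ with
each component that is not large, we find from (\ref{eq:surplus}) that
$$\sum_v\E\psi_v(F)\leq\eta n+\Delta\,\E b\leq(1+\Delta)\eta n.$$
Let $n_0$ be the number of vertices with $p_v<\xi$. At most $|T|n_0$ balls contain such a vertex. By
(\ref{eq:compact}), and since $\psi_v\geq-1$ always,
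$$\sum_v\E\psi_v(F)\geq\psi_0n-(1+\psi_0)\big(|T|\eta n+K\eta n/\varepsilon_0+|T|n_0\big).$$
The quantities $\psi_0,|T|,K,\varepsilon_0$ do not depend on $\eta$. For small enough $\eta$, the two bounds give
$n_0\geq\psi_0n/(2(1+\psi_0)|T|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Fix $\xi\in(1/\Delta,\nu)$ and take the graph and constants of Lemma~\ref{lem:starve}.

We first find a pinning of constant probability under which $X$ is concentrated. This is a simple form of the pinning
lemma of \cite{Montanari,RT}. Start with $\pi$. If the current distribution has $\Var X>\varepsilon n^2$, then some
vertex $v$ satisfies
$$\varepsilon n<\Cov(\tilde\sigma_v,X)=\Pr(\tilde\sigma_v=1)\big(\E[X\mid\tilde\sigma_v=1]-\E X\big).$$
Condition on $\tilde\sigma_v=1$. This event has probability at least $\varepsilon$, and it raises the mean of $X$ by
more than $\varepsilon n$. The procedure stops after at most $1/\varepsilon$ steps. It yields a pinning $\mathcal A$
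with $\pi(\mathcal A)\geq p_0:=\varepsilon^{1/\varepsilon}$ and $\Var(X\mid\mathcal A)\leq\varepsilon n^2$.

Let $V_0=\{v:\pi(\sigma_v=1\mid\mathcal A)<\xi\}$ and $Y=|\sigma\cap V_0|$. By Lemma~\ref{lem:starve}, with
$c_3=c_0(\nu-\xi)$,
\begin{equation} \label{eq:deficit}
\E[Y\mid\mathcal A]\leq\nu|V_0|-c_3n.
\end{equation}

Now run the stationary dynamics and write $Y(t)=|\sigma(t)\cap V_0|$. Given the update set and the states outside it,
$Y(0)$ and $Y(1)$ are independent and identically distributed, with variance at most $n/4$. So
$\E(Y(1)-Y(0))^2\leq n/2$. The spectral decomposition of $P$ and the inequality $1-y^t\leq t(1-y)$ on $[0,1]$ give
$\E(Y(t)-Y(0))^2\leq tn/2$. For $t\leq t_0:=\lfloor p_0c_3^2n/2\rfloor$ we obtain
$$\E[Y(t)\mid\sigma(0)\in\mathcal A]\leq\nu|V_0|-c_3n+\sqrt{\frac{tn}{2p_0}}\leq\nu|V_0|-\frac{c_3n}2.$$
Each queue is nonnegative, and is at least its total arrivals minus its total service. Therefore
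$$\sum_v\bar Q_v\geq\sum_{v\in V_0}\E Q_v(t_0)\geq p_0\,t_0\,\frac{c_3n}2,$$
which proves (a).

If $s_v\geq\nu$ for all $v$, then $\E Y\geq\nu|V_0|$, and (\ref{eq:deficit}) gives $\Var Y\geq p_0c_3^2n^2$. Hence
$$\gamma\leq\frac{\E(Y(1)-Y(0))^2}{2\Var Y}\leq\frac1{4p_0c_3^2n}.$$
The standard bound $T_{mix}(1/4)\geq(1/\gamma-1)\ln2$ \cite{LPW} proves (b).
\end{proof}

Say that a fraction $\rho$ has \emph{bounded delay} on a class of graphs if there is a constant $C$ such that, for
every graph in the class and every $\nu\in\rho\Lambda$, some fixed fugacities and some update distribution give
$\max_v\bar Q_v\leq C$. Theorems~\ref{thm:below} and \ref{thm:above} combine as follows.

\begin{corollary}
The supremum of the fractions with bounded delay is exactly $2/\Delta$ on the class of all graphs of maximum degree
at most $\Delta$, for every $\Delta\geq\Delta_0$. The same is true on the class of bipartite graphs of maximum degree
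at most $\Delta$, for every $\Delta\geq3$.
\end{corollary}

\section{Conclusion} \label{sec:conclusion}

We have determined the worst-case fraction of the capacity region that parallel Glauber dynamics with fixed
fugacities can serve with queues independent of the network size. It is $2/\Delta$, for bipartite graphs when
$\Delta\geq3$ and for all graphs when $\Delta\geq\Delta_0$. At the same point, the best mixing time that is
compatible with the traffic changes from $O(\log n)$ to $\Omega(n)$.

We have not computed $\Delta_0$. For general graphs with $3\leq\Delta<\Delta_0$ our upper bound $2/\Delta$ holds, but
we have not shown that it is attained. We have also not treated $\rho=2/\Delta$ itself, or fugacities that vary with
the queue lengths. Finally, it would be interesting to know whether the linear lower bounds of
Theorem~\ref{thm:above} can be made exponential for all fugacities at once.

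\appendix

\section{Proof of Lemma~\ref{lem:main}}

Throughout the Appendix, $\Delta$ is large, the constants in $O(\cdot)$ are absolute, and $o(1)$ denotes a quantity
that tends to zero as $\Delta\to\infty$, uniformly in everything else. The assumption on $\rho$ gives
$\rho\Delta=2+O(1/\Delta)$ and $\lambda_*\Delta=e+O(1/\Delta)$. Put
$$\bar\lambda=2.8/\Delta, \qquad m_v=\ln(\lambda_*/\lambda_v).$$
We write $\E_v$ and $\Var_v$ for the mean and variance under $\pi_v$. Since $s=\rho x$ with $x\in\Lambda$, there is a
random independent set $S$ with $\Pr(v\in S)=x_v$. For each edge $vw$ it satisfies
\begin{equation} \label{eq:slack}
\Pr(v\notin S,\ w\notin S)=\delta_{vw}.
\end{equation}

We will twice use a sharpened Jensen inequality. If $L$ takes values in $[0,3]$, then
\begin{equation} \label{eq:jensen}
-\ln\E e^{-L}\leq\E L-c_J\Var L, \qquad c_J=e^{-3}/4.
\end{equation}
This follows from $e^{-y}\geq1-y+e^{-3}y^2/2$ for $|y|\leq3$, applied to $y=L-\E L$, and from $\ln(1+t)\geq t/2$ on
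$[0,1]$.

\subsection{An Estimate With Error $O(1/\Delta)$}

\begin{lemma} \label{lem:entropy}
Let $H$ be a graph with fugacities at most $\bar\lambda$ and hard-core marginals $p_w$. Order its vertices, and let
$d_w^+$ be the number of neighbors of $w$ that come after $w$. Then
$$\ln Z_H\leq\sum_wp_w\big(1+\bar\lambda+\bar\lambda d_w^+\big).$$
\end{lemma}

\begin{proof}
Let $u_w$ be the probability that the earlier neighbors of $w$ are vacant. The conditional entropy of $\sigma_w$
given the earlier states is at most $u_w$ times the entropy of a Bernoulli variable with mean $p_w/u_w$. It is
therefore at most $p_w(1+\ln(u_w/p_w))$. Since $\ln Z_H$ is the entropy of $\pi_H$ plus $\sum_wp_w\ln\lambda_w$,
$$\ln Z_H\leq\sum_wp_w\Big(1+\ln\frac{\lambda_wu_w}{p_w}\Big).$$
Finally, $p_w/\lambda_w$ is the probability that $w$ and all its neighbors are vacant. This is at least
$u_w(1+\bar\lambda)^{-1-d_w^+}$.
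\end{proof}

The next lemma shows that triangles force slack.

\begin{lemma} \label{lem:triangles}
For every $v$, the sum of $\min\{x_w,x_{w'}\}$ over the edges $ww'$ inside $\N_v$ is at most $\Delta\delta_v/3$.
\end{lemma}

\begin{proof}
We may assume $x_v<1$. Let $k=|\N_v|$, let $y_w=\Pr(w\in S\mid v\notin S)=x_w/(1-x_v)$ for $w\in\N_v$, and let
$Y=\sum_wy_w$. Then $\delta_v=(1-x_v)(k-Y)$. Let $\Sigma$ be the sum of $\min\{y_w,y_{w'}\}$ over the edges inside
$\N_v$.

If $|S\cap\N_v|=j$, then at most $j(k-j)$ of these edges meet $S$. Averaging given $v\notin S$ and using concavity,
we get $2\Sigma\leq\sum_{ww'}(y_w+y_{w'})\leq Y(k-Y)$. On the other hand, for an edge with $y_w\leq y_{w'}$ we have
$y_w\leq1-y_{w'}$ and $y_w\leq1/2$, so $y_w\leq2(1-y_w)(1-y_{w'})$. Summing gives $\Sigma\leq(k-Y)^2$. Hence
$\Sigma\leq(k-Y)\min\{Y/2,k-Y\}\leq(k-Y)k/3$. Now multiply by $1-x_v$.
\end{proof}

As in the local occupancy method \cite{DJPR}, we condition on the states outside $\N_v\cup\{v\}$. Under $\pi_v$, what
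remains is the hard-core model on the random graph $H_v$ induced by those $w\in\N_v$ that have no occupied neighbor
outside $\N_v$. Let $L_v=\ln Z_{H_v}$. Then $z_v=\E_ve^{-L_v}$.

\begin{lemma} \label{lem:crude}
All fugacities are at most $\bar\lambda$, and for every $v$,
\begin{equation} \label{eq:crude}
m_v\geq\tfrac12\big(x_v-\tfrac12\big)^2+\tfrac1{15}\rho\delta_v+c_J\Var_vL_v-O(1/\Delta).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that all fugacities are at most $\bar\lambda$, so that $L_v\in[0,3]$. Order $\N_v$ by increasing $x_w$,
apply Lemma~\ref{lem:entropy} to $H_v$, and average. The marginal of $w$ averages to $s_{w|v}$, and $d_w^+$ is at
most the number of later neighbors of $w$ in $\N_v$. We have $\sum_{w\in\N_v}x_w=|\N_v|(1-x_v)-\delta_v$. Using
Lemma~\ref{lem:triangles} and $\bar\lambda\Delta/3=14/15$, we get
$$\E_vL_v\leq\frac\rho{1-s_v}\Big((1+\bar\lambda)\sum_{w\in\N_v}x_w+\frac{14}{15}\delta_v\Big)
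\leq2(1-x_v)-\frac{\rho\delta_v}{15}+O(1/\Delta).$$
By (\ref{eq:fugacity}) and (\ref{eq:jensen}),
$$\ln(\Delta\lambda_v)\leq\ln(2x_v)+2-2x_v-\frac{\rho\delta_v}{15}-c_J\Var_vL_v+O(1/\Delta).$$
Since $\ln t+2-t\leq1-(t-1)^2/8$ on $(0,2]$, this gives (\ref{eq:crude}). In particular
$\Delta\lambda_v\leq e+O(1/\Delta)<2.8$.

To remove the supposition, consider the service rates $ts\in\rho\Lambda$ for $0<t\leq1$. Their fugacities are
continuous in $t$, and by (\ref{eq:fugacity}) they tend to zero as $t\to0$. We have just shown that their maximum can
never equal $\bar\lambda$. It is therefore less than $\bar\lambda$ at $t=1$.
\end{proof}

Call $v$ \emph{tight} if $m_v<\Delta^{-1/2}$. By (\ref{eq:crude}) and (\ref{eq:fugacity}), a tight vertex satisfies
\begin{equation} \label{eq:tight}
\begin{gathered}
x_v=\tfrac12+o(1), \qquad \Delta\lambda_v=e+o(1), \qquad z_v=1/e+o(1),\\
\delta_v=O(\Delta^{1/2}), \qquad \Var_vL_v=O(\Delta^{-1/2}).
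\end{gathered}
\end{equation}
It remains to replace the error $O(1/\Delta)$ at tight vertices by one that can be charged to nearby vertices.

\subsection{Conditioning to a Bipartite Graph}

In this subsection we fix a value of $S$. Let $D$ be the set of endpoints of the edges that do not meet $S$. For each
vertex $u$, define
$$U_u=\Delta^2\,\Var_\pi\Big(\pi\big(\sigma_u=1\mid\sigma_{D\setminus\{u\}}\big)\Big).$$
The conditional probability here is at most $\bar\lambda$, so $U_u=O(1)$.

Let $v$ be tight. Divide its neighborhood into
$$A_v=\{w\in\N_v:\ \delta_{vw}<1/10\mbox{ and }S\cap\{v,w\}\neq\emptyset\}, \qquad B_v=\N_v\setminus A_v.$$
The set $A_v$ is independent, since an edge $ww'$ inside it would give a triangle with
$x_v+x_w+x_{w'}>1.8-x_v>1$. It lies entirely inside $S$ if $v\notin S$, and entirely outside $S$ if $v\in S$.

Let $\tau$ be the configuration on $D\setminus(A_v\cup\{v\})$, and let
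$$g=\pi_v(A_v\mbox{ is vacant}\mid\tau).$$
Put $W_v=\Var_vg$ if $|B_v|\leq\Delta^{3/4}$, and $W_v=0$ otherwise. The next two lemmas show that $W_v$ contributes
to $m_v$, and that it also controls $U_v$.

\begin{lemma} \label{lem:fine}
If $v$ is tight, then
$$m_v\geq\rho\delta_v+c_JW_v-\frac{1+o(1)}{2\Delta^2}\sum_{w\in\N_v}U_w-O(\Delta^{-2})\,U_v-O(\Delta^{-5/4})\,|B_v|.$$
\end{lemma}

\begin{proof}
If $|B_v|>\Delta^{3/4}$, the inequality holds once the constant in the last term is large enough, because $W_v=0$,
$\rho\delta_v=O(\Delta^{-1/2})$ and $m_v\geq-O(1/\Delta)$. So assume $|B_v|\leq\Delta^{3/4}$. We treat the two parts
of the neighborhood separately.

\emph{The vertices of $A_v$.} Delete $v$ and the vertices on which $\tau$ is defined. Every remaining edge meets $S$,
since otherwise both its endpoints would be in $D$, and hence in $A_v$. The remaining graph is thus bipartite, with
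$A_v$ on one side. Given $\tau$, the distribution $\pi_v$ is a hard-core model on an induced subgraph of it. With
$r_w=\pi_v(\sigma_w=1\mid\tau)$, the FKG inequality gives
$$g\geq\prod_{w\in A_v}(1-r_w)\geq e^{-3}.$$
The variable $r_w$ has mean $s_{w|v}$ and is at most $\bar\lambda/(1+\bar\lambda)$. On this range the second
derivative of $-\ln(1-t)$ is at most $(1+\bar\lambda)^2$. Apply (\ref{eq:jensen}) to $-\ln g$, whose variance is at
least that of $g$. This gives
\begin{equation} \label{eq:A}
-\ln\pi_v(A_v\mbox{ is vacant})\leq-\sum_{w\in A_v}\ln(1-s_{w|v})
+\frac{(1+\bar\lambda)^2}2\sum_{w\in A_v}\Var_vr_w-c_JW_v.
\end{equation}

For $u\in A_v\cup\{v\}$, write $s_u(\tau)=\pi(\sigma_u=1\mid\tau)$. Since $\tau$ is a function of
$\sigma_{D\setminus\{u\}}$, the variance of $s_u(\tau)$ under $\pi$ is at most $U_u/\Delta^2$. For $w\in A_v$ we have
$r_w=s_w(\tau)/(1-s_v(\tau))$, so
$$|r_w-s_{w|v}|\leq(1+\bar\lambda)\,|s_w(\tau)-s_w|+O(1/\Delta)\,|s_v(\tau)-s_v|.$$
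Use $(a+b)^2\leq(1+1/\Delta)a^2+(1+\Delta)b^2$ and $\pi_v\leq\pi/(1-s_v)$. We obtain
\begin{equation} \label{eq:r}
\Var_vr_w\leq(1+o(1))\Delta^{-2}U_w+O(\Delta^{-3})\,U_v.
\end{equation}

\emph{The vertices of $B_v$.} We claim that for $w\in B_v$ and $A_v\subseteq J\subseteq\N_v\setminus\{w\}$,
\begin{equation} \label{eq:B}
\pi_v(\sigma_w=1\mid J\mbox{ is vacant})\leq s_{w|v}+O(\Delta^{-5/4}).
\end{equation}
Let $\chi$ be the indicator of $w\in H_v$. The independent sets of $H_v$ that contain $w$ and avoid $J$ have total
weight at most $\chi\lambda_w(1+\bar\lambda)^{|B_v|}$. Also, $J$ is vacant with probability at least $z_v$. The left
side of (\ref{eq:B}) is therefore at most
$$\lambda_w(1+\bar\lambda)^{|B_v|}\,\frac{\E_v[\chi e^{-L_v}]}{\E_ve^{-L_v}}
\leq\lambda_w\E_v\chi+O(\Delta^{-5/4}).$$
Here we used $\bar\lambda|B_v|=O(\Delta^{-1/4})$, and the fact that $e^{-L_v}$ has standard deviation
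$O(\Delta^{-1/4})$ by (\ref{eq:tight}).

Let $t_w$ be the number of common neighbors of $v$ and $w$. Then
$s_{w|v}\geq\lambda_w\E_v\chi\,(1+\bar\lambda)^{-1-t_w}$. Every common neighbor $w'$ forms a triangle with $v$ and
$w$, so $x_w\leq\delta_{vw'}$. Summing over $w'$ gives $x_wt_w\leq\delta_v=O(\Delta^{1/2})$. As
$s_{w|v}=O(x_w/\Delta)$, it follows that
$$\lambda_w\E_v\chi\leq s_{w|v}+O\big(x_w(1+t_w)/\Delta^2\big)\leq s_{w|v}+O(\Delta^{-3/2}).$$
This proves (\ref{eq:B}).

Adding the vertices of $B_v$ to $A_v$ one at a time, we deduce from (\ref{eq:B}) that
$$-\ln z_v\leq-\ln\pi_v(A_v\mbox{ is vacant})-\sum_{w\in B_v}\ln(1-s_{w|v})+O(\Delta^{-5/4})\,|B_v|.$$
Together with (\ref{eq:fugacity}), (\ref{eq:A}) and (\ref{eq:r}), this bounds $\ln(\lambda_v/\lambda_v^B)$. The lemma
follows from $\ln(\lambda_*/\lambda_v^B)\geq\rho\delta_v$, which is Lemma~\ref{lem:bethe}.
\end{proof}

\begin{lemma} \label{lem:variance}
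If $v$ is tight, then
$$U_v\leq(e+o(1))\frac{|D\cap\N_v|}\Delta+O(\Delta^{1/4})\,W_v+O(\Delta^{-3/4})\,|B_v|.$$
\end{lemma}

\begin{proof}
Since $U_v=O(1)$, we may again assume $|B_v|\leq\Delta^{3/4}$. Let
$$\zeta=\pi_v(\N_v\mbox{ is vacant}\mid\sigma_{D\setminus\{v\}}), \qquad
\zeta'=\pi_v(A_v\mbox{ is vacant}\mid\sigma_{D\setminus\{v\}}).$$
We have $\pi(\sigma_v=1\mid\sigma_{D\setminus\{v\}})=\lambda_v\zeta/(1+\lambda_v\zeta)$, which is a
$\lambda_v$-Lipschitz function of $\zeta$. Each value of $\sigma_{D\setminus\{v\}}$ is at most $1+\bar\lambda$ times
as likely under $\pi$ as under $\pi_v$. So by (\ref{eq:tight}),
\begin{equation} \label{eq:U1}
U_v\leq(e^2+o(1))\Var_v\zeta.
\end{equation}
Since $0\leq\zeta\leq\zeta'\leq1$ and $\E_v(\zeta'-\zeta)\leq\bar\lambda|B_v|$,
\begin{equation} \label{eq:U2}
\Var_v\zeta\leq\Var_v\zeta'+2\bar\lambda|B_v|.
\end{equation}

The configuration $\sigma_{D\setminus\{v\}}$ consists of $\tau$ and the states on $D\cap A_v$. Let $y$ be the
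probability under $\pi_v$, given $\tau$, that $D\cap A_v$ is not vacant. Then $\zeta'$ equals $g/(1-y)$ if
$D\cap A_v$ is vacant, and $0$ otherwise. Given $\tau$, it has mean $g$ and variance $g^2y/(1-y)$. This variance is
at most $gy$, because $g\leq1-y$. Therefore
\begin{align}
\Var_v\zeta'\leq W_v+\E_v[gy]&\leq W_v+\E_vg\,\E_vy+\sqrt{W_v\,\E_vy}\nonumber\\
&\leq\big(\E_vg+\Delta^{-1/4}\big)\E_vy+\big(1+\Delta^{1/4}\big)W_v. \label{eq:U3}
\end{align}
By (\ref{eq:tight}), $\E_vg\leq z_v+\bar\lambda|B_v|=1/e+o(1)$. Each neighbor $w$ of $v$ has
$s_w\leq\rho(1-x_v)=(1+o(1))/\Delta$, so $\E_vy\leq(1+o(1))|D\cap\N_v|/\Delta$. Substituting these two bounds into
(\ref{eq:U1})--(\ref{eq:U3}) proves the lemma.
\end{proof}

\subsection{Averaging Over the Independent Set}

Let $\bar U_v$ and $\bar W_v$ be the averages of $U_v$ and $W_v$ over the random choice of $S$. Neither $m_v$ nor
tightness depends on $S$. Define
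$$\beta_v=\begin{cases}\rho\delta_v+c_J\bar W_v&\mbox{if $v$ is tight},\\ \Delta^{-1/2}&\mbox{otherwise}.\end{cases}$$

Let $v$ be tight. At most $10\delta_v$ of its neighbors have $\delta_{vw}\geq1/10$, so (\ref{eq:slack}) gives
$\E|B_v|\leq11\delta_v=O(\Delta)\beta_v$. Averaging Lemma~\ref{lem:fine}, we obtain
\begin{equation} \label{eq:avg1}
m_v\geq(1-o(1))\beta_v-\frac{1+o(1)}{2\Delta}(M\bar U)_v-O(\Delta^{-2})\,\bar U_v.
\end{equation}
Since $m_v<\Delta^{-1/2}$ and $\bar U=O(1)$, this shows that $\beta_v=O(\Delta^{-1/2})$. If $v$ is not tight, then
$m_v\geq\beta_v$, so (\ref{eq:avg1}) holds at every vertex.

Next, $\Pr(u\in D)\leq\beta_u/\rho$ for every $u$. For tight $u$ this follows from $\Pr(u\in D)\leq\delta_u$, and for
other $u$ we have $\beta_u/\rho\geq1$. Averaging Lemma~\ref{lem:variance}, we get for tight $v$
\begin{equation} \label{eq:avg2}
\bar U_v\leq\Big(\frac e2+o(1)\Big)\Delta\,(M\beta)_v+O(\Delta^{1/2})\,\beta_v.
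\end{equation}
If $v$ is not tight, then $\bar U_v=O(1)=O(\Delta^{1/2})\beta_v$, so (\ref{eq:avg2}) also holds at every vertex.

Substituting (\ref{eq:avg2}) into (\ref{eq:avg1}) gives
$$m_v\geq(1-o(1))\beta_v-o(1)\,(M\beta)_v-\Big(\frac e4+o(1)\Big)(M^2\beta)_v.$$
Since $e/4<0.68$, this implies (\ref{eq:main}) for all sufficiently large $\Delta$. The bound
$\lambda_v\leq2.8/\Delta$ is part of Lemma~\ref{lem:crude}. This completes the proof of Lemma~\ref{lem:main}.
\hfill$\Box$

\end{document}
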